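# The worst-case mixing time of the heat-bath chain for two-rowed contingency tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case mixing time of the Dyer–Greenhill heat-bath chain for contingency tables with two rows and $n$ columns. For any fixed error, the largest mixing time over all row and column sums is $\frac14 n^2\log n+O(n^2\log\log n)$. Thus the table sum disappears from the bound, and the leading constant is best possible. We also consider tables with three rows. For all margins, the chain which resamples two whole rows mixes in time logarithmic in the table sum, and the $2\times2$ heat-bath chain has relaxation time $O(n^2)$. The latter order is optimal in the worst case.

## 1 Introduction

Given positive row sums and column sums, a *contingency table* is any nonnegative integer matrix which has these sums. A statistician who wishes to know whether an observed table is unusual may compare it with tables drawn uniformly from those with the same margins (see [8]). Such tables are usually generated by a Markov chain, and one must then decide how long to run it.

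For tables with two rows, Dyer and Greenhill [9] introduced the chain which picks two of the $n$ columns at random and refills them uniformly, keeping all the margins fixed. Using path coupling [2], they proved that its mixing time satisfies

$$\tau(\varepsilon)\le\binom n2\log(N\varepsilon^{-1}),$$

where $N$ is the table sum. Bounds of the same form were obtained for $2\times\cdots\times2\times n$ tables by Matsui, Matsui and Ono [13], and for separable log-concave weights by Kijima and Matsui [12]. Caputo, Münch and Salez [4] and Caputo and Salez [5] later showed that a contracting coupling which never increases distance also contracts entropy. As we recall in Section 3, their results allow $\log N$ to be replaced by $\log n+\log\log(N+1)$. These are the best bounds we know of for arbitrary margins. When no column sum restricts the first row, the chain is the discrete KMP process, and in that case a bound independent of $N$ is known [6].

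Cryan, Dyer, Goldberg, Jerrum and Martin [7] proved that the $2\times2$ heat-bath chain mixes rapidly for any constant number $m$ of rows. Their bound on the relaxation time is a polynomial in $n$ of degree at least $68m^4$ (see [11]). A recent preprint [14] gives a polynomial-time exact sampler for arbitrary dimensions and margins. For 0-1 tables, Fu, Qin and Wang [10] have found the exact worst-case spectral gap of the swap chain. Our concern is with similarly precise results for integer tables.

We show that, for two rows, $n\ge3$ columns and arbitrary margins,

$$\tau(\varepsilon)\le\binom n2\left(\tfrac12\log n+31\log(\varepsilon^{-1}\log n)+C\right),$$

where $C$ is an absolute constant. We also give margins for which the coefficient $\frac12$ is attained. For fixed $\varepsilon$, the worst-case mixing time is therefore asymptotic to $\frac14n^2\log n$. Since $N\ge n$, the upper bound gains an asymptotic factor of at least two on both earlier bounds, and the gain is unbounded as $N$ grows. We have not optimised the lower-order terms, and the earlier bounds have a better coefficient of $\log\varepsilon^{-1}$.

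The proof splits the columns into two halves at random. Entropy then contracts at twice the rate given by path coupling, except for the entropy carried by one number, the total of the first row over one half. We control this number separately. To remove $N$, we show that the chain soon moves away from the boundary of the state space, after which whole trajectories can be translated at little cost.

The paper is organised as follows. Section 2 reviews the tools we need, and Section 3 describes the chain and derives the entropy inequality. The upper and lower bounds are proved in Section 4. In Section 5 we turn to three-rowed tables, for which Dyer and Greenhill showed that their coupling does not extend directly, and obtain a relaxation time of optimal worst-case order. Tables with four or more rows are not treated.

## 2 A review of entropy and log-concavity

Let $P$ be an ergodic transition matrix on a finite set $\Omega$, reversible with respect to $\pi$. The *mixing time* $\tau(\varepsilon)$ is the least $t$ such that, from every initial state, the distribution at time $t$ is within total variation distance $\varepsilon$ of $\pi$. The *spectral gap* is $1-\lambda$, where $\lambda$ is the second largest eigenvalue of $P$, and its reciprocal is the *relaxation time*. Logarithms are natural, and $[a]$ denotes the set of positive integers not exceeding $a$.

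For $h:\Omega\to[0,\infty)$ let

$$H(h)=\mathbf E_\pi[h\log h],\qquad \operatorname{Ent}(h)=H(h)-\mathbf E_\pi h\,\log\mathbf E_\pi h .$$

The functional $H$ is convex, and $H(h)\ge-1$. The next result is a special case of [5, Theorem 2].

**Theorem 2.1 (Caputo and Salez)** *Let $d$ be a metric on $\Omega$, let $0\le\kappa\le1$, and let $P_1,\ldots,P_K$ be transition matrices which are reversible with respect to $\pi$. Suppose that for all $x,y\in\Omega$ there are couplings $(x_i,y_i)$ of $P_i(x,\cdot)$ and $P_i(y,\cdot)$ such that $d(x_i,y_i)\le d(x,y)$ always, and*

$$\frac1K\sum_{i=1}^K\mathbf E\,d(x_i,y_i)\le(1-\kappa)\,d(x,y).$$

*Then $K^{-1}\sum_i\operatorname{Ent}(P_ih)\le(1-\kappa)\operatorname{Ent}(h)$ for all $h\ge0$.*

A nonnegative sequence $p$ on $\mathbb Z$ is *log-concave* if its support is an interval and $p(z)^2\ge p(z-1)p(z+1)$ for all $z$. Products and convolutions preserve this property. We need the following standard estimates.

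**Lemma 2.1** *Let $Z$ have a log-concave distribution $p$ with finite support, and let $p^*=\max_z p(z)$.*

(i) *For every integer $z$, we have $p(z)\ge p^*\min\{\operatorname{Prob}[Z\le z],\operatorname{Prob}[Z\ge z]\}$.*

(ii) *For $c\ge1$, the set $U=\{z:p(z)\ge e^{-c}p^*\}$ is an interval with probability at least $1-2e^{-c}$ and diameter at most $6c/p^*$.*

**Proof.** Let $z_0$ be a mode. If $z\ge z_0$ and $i\ge0$ then $p(z+i)p(z_0)\le p(z)p(z_0+i)$. Summing over $i$ gives $p^*\operatorname{Prob}[Z\ge z]\le p(z)$. Together with the corresponding inequality for $z\le z_0$, this proves (i) and the probability bound in (ii).

If $z_0+l\in U$ with $l>0$, then log-concavity gives $p(z_0+i)\ge p^*/e$ for $0\le i\le l/c$. Hence $l\le ec/p^*$. The same holds to the left of $z_0$. □

Finally, we record a fact about uniform distributions.

**(U)** *If $Z$ and $Z'$ are uniform on the integer intervals $[a,c]$ and $[a',c']$, where $a'-a,\ c'-c\in\{0,1\}$, then they can be coupled so that $Z'-Z\in\{0,1\}$.*

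Indeed, $Z'$ lies between $Z$ and $Z+1$ in the stochastic order, so the quantile coupling has this property.

## 3 Contingency tables and the heat-bath chain

Let $\Sigma_{r,s}$ be the set of tables with row sums $r=(r_1,\ldots,r_m)$ and column sums $s=(s_1,\ldots,s_n)$. Write $N$ for the table sum, $\pi$ for the uniform distribution on $\Sigma_{r,s}$, and $X(i,j)$ for the entries of a table $X$. Put

$$K=\binom n2 .$$

Until Section 5 we take $m=2$. In this section margins may be zero, since we shall apply the results to subtables.

For $j<k$, let $P_{jk}$ replace a table by a uniformly chosen table which agrees with it outside columns $j$ and $k$. The chain $\mathcal M(\Sigma_{r,s})$ of [9] has the symmetric transition matrix $P=K^{-1}\sum_{j<k}P_{jk}$. When columns $j$ and $k$ of $X$ are updated, the new entry in position $(i,k)$ is uniform on

$$\big[\max\{0,a-s_j\},\ \min\{a,s_k\}\big],\qquad\text{where } a=X(i,j)+X(i,k). \tag{1}$$

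The number of possible outcomes is

$$1+\min\{X(1,j),X(2,k)\}+\min\{X(2,j),X(1,k)\}. \tag{2}$$

We recall the coupling of [9]. Let $\phi(X,Y)=\sum_j|X(1,j)-Y(1,j)|$. Suppose that $\phi(X,Y)=2$, and update the same pair of columns in both tables. By (1) and (U), this can be done so that $\phi$ does not increase. If the pair consists of the two columns where $X$ and $Y$ differ, then the tables can be made equal.

Any two tables are joined by a geodesic whose steps have $\phi=2$. Composing the couplings along geodesics verifies the hypotheses of Theorem 2.1 with $\kappa=1/K$. In particular the expected distance contracts by a factor $1-1/K$ at each step, so the spectral gap is at least $1/K$.

Define $D_{jk}(h)=H(h)-H(P_{jk}h)$, which is nonnegative. Theorem 2.1 gives

$$\operatorname{Ent}(h)\le\sum_{j<k}D_{jk}(h), \tag{3}$$

and, by convexity, $\operatorname{Ent}(Ph)\le(1-1/K)\operatorname{Ent}(h)$. If a distribution $\nu$ satisfies $\nu\le e^M\pi$, then Pinsker's inequality yields

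$$\mathrm{d_{TV}}(\nu P^t,\pi)\le\big(\tfrac12Me^{-t/K}\big)^{1/2}. \tag{4}$$

Taking $M=\log|\Sigma_{r,s}|\le n\log(N+1)$ gives the entropy bound mentioned in the introduction.

Call $G\subseteq[n]$ a *halving* if it contains exactly one of $2i-1$ and $2i$ for each $i\in[n/2]$. The complement $\bar G$ is then also a halving. Let

$$S_G(X)=\sum_{j\in G}X(1,j),\qquad h^G=\mathbf E_\pi[h\mid S_G].$$

Averaging an inequality over subsystems is a familiar device for pairwise collision processes (see [3]). Here it doubles the rate of contraction, at the price of a term involving only $S_G$.

**Lemma 3.1** *For $n\ge3$ and all $h\ge0$,*

$$H(Ph)\le\Big(1-\frac2K\Big)H(h)+\frac2K\max_G H(h^G),$$

*where the maximum is over all halvings.*

**Proof.** Given $S_G$, the subtables on $G$ and $\bar G$ are independent, and each is uniform on a set of two-rowed tables. Use the tensorisation inequality for entropy on this product, and then apply (3) to each subtable with the other held fixed. (A subtable with one column is determined, and contributes nothing.) This gives

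$$H(h)-H(h^G)\le\sum_{\{j,k\}\subseteq G}D_{jk}(h)+\sum_{\{j,k\}\subseteq\bar G}D_{jk}(h).$$

A uniformly random halving puts two given columns on the same side with probability at most $\frac12$. Averaging over $G$, we obtain

$$\sum_{j<k}D_{jk}(h)\ge2\Big(H(h)-\max_GH(h^G)\Big).$$

By convexity $H(Ph)\le H(h)-K^{-1}\sum_{j<k}D_{jk}(h)$, and the result follows. □

## 4 The mixing time for two-rowed tables

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let $n\ge3$ and $0<\varepsilon<1$. For all positive margins $r=(r_1,r_2)$ and $s=(s_1,\ldots,s_n)$ with the same sum, the mixing time of $\mathcal M(\Sigma_{r,s})$ satisfies*

$$\tau(\varepsilon)\le\binom n2\left(\tfrac12\log n+31\log(\varepsilon^{-1}\log n)+C\right). \tag{5}$$

*If $r=(n-1,n-1)$ and $s=(n-1,1,\ldots,1)$, then*

$$\tau(\varepsilon)\ge\frac12\left(\binom n2-1\right)\log\frac{(1-\varepsilon)(n-1)}8 . \tag{6}$$

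*Hence, for fixed $\varepsilon$, we have $\max_{r,s}\tau(\varepsilon)=\frac14n^2\log n+O(n^2\log\log n)$ as $n\to\infty$.*

We first normalise the margins. Suppose that $r_1\le r_2$ and $s_j>r_1$. Every table then has $X(2,j)\ge s_j-r_1$. Subtracting $s_j-r_1$ from this entry, from $s_j$ and from $r_2$ gives an isomorphic chain with positive margins and a smaller table sum. Repeating this step, and relabelling rows and columns when necessary, we may assume that

$$s_n\le\cdots\le s_1\le r_1\le r_2 .$$

Write $R=r_1$. Since $R\le N-R\le N-s_1\le(n-1)s_2$, we have

$$N\le nR,\qquad R+1\le ns_2. \tag{7}$$

There are at most $n^R$ tables. If $R<100\sqrt n$, then (5) follows from (4) with $M=100\sqrt n\log n$. So in proving (5) we also assume that

$$R\ge100\sqrt n. \tag{8}$$

Let $b_0$ be a sufficiently large absolute constant, and set

$$b=b_0\,\varepsilon^{-1}\log n,\qquad t_0=\lceil10K\log b\rceil,\qquad t_1=2t_0,\qquad t_2=t_1+\lceil\tfrac12K\log n\rceil .$$

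Then $b\ge b_0$, $n\le e^b$ and $t_2\le bK\le e^{3b}$. Numerical inequalities which hold for all large $b$ will be used without comment.

Let $(X_t)$ be the chain started from an arbitrary fixed table. Step $u$ takes $X_{u-1}$ to $X_u$ by updating a pair of columns $e_u$. We call the sequence $e_1,\ldots,e_{t_2}$ the *schedule*.

### 4.1 Leaving the boundary

We begin by showing that every entry soon becomes a fraction of its column sum which does not depend on $N$.

**Lemma 4.1** *With probability at least $1-1/(2b)$,*

$$X_t(i,k)+1\ge e^{-9b^7}s_k\qquad\text{for all } i,\ k \text{ and } t_0\le t\le t_2. \tag{9}$$

**Proof.** For $g\in[n]$, a *$g$-route* from time $t'$ to time $t$ is a sequence $j_{t'},\ldots,j_t$ in $[g]$ such that, at each step $u$, either $j_u=j_{u-1}$ or $e_u=\{j_{u-1},j_u\}$. Step $u$ is *costly* for the route if $j_{u-1}\in e_u\subseteq[2g]$. Let $w=b^5$. We claim that, with probability at least $1-1/(4b)$, the schedule has the following property.

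($*$) For every $g\in[n]$ and $t_0\le t\le t_2$ there is a time $t'\le t$ such that, for all $j,k\in[g]$, some $g$-route with at most $w$ costly steps leads from $j$ at time $t'$ to $k$ at time $t$.

For $g\le20b$ take $t'=0$. Except with probability $200b^2e^{-t_0/K}\le200b^{-8}$, every pair of columns in $[20b]$ is chosen by time $t_0$. A route can then wait at $j$ until $\{j,k\}$ is chosen, move to $k$, and stay there. The expected number of steps $u\le t_2$ with $e_u\subseteq[40b]$ is at most $800b^3$. So this number exceeds $w$ with probability at most $800b^{-2}$. This deals with all $g\le20b$ at once.

For $g>20b$ take $t'=t-L$, where $L=\lceil20bK/g\rceil\le t_0$. Note that $20b\le gL/K\le20b+1$. Fix $j\in[g]$, and let $I_u$ be the number of columns reached at time $u$ by $g$-routes which leave $j$ at time $t'$. This number increases by one with probability $I_u(g-I_u)/K$, and otherwise does not change. The expected decrease of $\Phi_u=g/I_u-1$ in one step is therefore

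$$\frac gK\cdot\frac{g-I_u}{I_u+1}\ge\frac g{2K}\,\Phi_u .$$

It follows that $\operatorname{Prob}[I_t<g]\le g\,\mathbf E\,\Phi_t\le g^2e^{-10b}\le e^{-8b}$.

Now give weight $2^c$ to a route with $c$ costly steps, and consider the total weight of the routes leaving $j$ at time $t'$. The next step is costly for a given route with probability at most $2g/K$. In that case the route has at most two continuations, each of twice its weight. Otherwise it has one continuation, of the same weight. So the expected total weight at time $t$ is at most $(1+6g/K)^L\le e^{6(20b+1)}$. The probability that some route has more than $w$ costly steps is thus at most $2^{-w}e^{6(20b+1)}\le e^{-8b}$. There are at most $e^{5b}$ triples $(g,j,t)$, and the claim follows.

Next let $\delta=e^{-4b}$. By (1), if $e_u=\{j,k\}$ then the inequality

$$X_u(i,k)+1\ge\delta\Big(1+\min\{X_{u-1}(i,j)+X_{u-1}(i,k),\ s_k\}\Big) \tag{10}$$

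fails with probability at most $\delta$. Except with probability $4t_2\delta\le1/(4b)$, it holds for all four updated entries at every step up to $t_2$. We show that this, together with ($*$), implies (9).

Fix $i$, $k$ and $t$. Put $\zeta=\delta^{w+1}$, and let $g_l$ be the number of columns with sum at least $\zeta^ls_k/n$. Since $1\le g_0\le g_1\le\cdots\le n$, there is an $l$ with $0\le l\le\log_2n\le2b$ and $g_{l+1}\le2g_l$. Let $g=g_l$ and $\kappa=\zeta^ls_k/n$. Then $k\in[g]$, the columns in $[g]$ have sum at least $\kappa$, and the columns outside $[2g]$ have sum less than $\zeta\kappa$.

Take $t'$ from ($*$). Some column $j$ has $X_{t'}(i,j)\ge r_i/n\ge\kappa$, and necessarily $j\in[g]$. Follow the route from $j$ to $k$ provided by ($*$), and let

$$y_u=\min\{X_u(i,j_u)+1,\ \kappa\}.$$

Then $y_{t'}=\kappa$. At a costly step, (10) gives $y_u\ge\delta y_{u-1}$. At any other step the route does not move, and its column is either untouched or paired with a column outside $[2g]$. In that case $y_u\ge y_{u-1}-\zeta\kappa$. Therefore

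$$y_t\ge\delta^w\kappa-t_2\zeta\kappa\ge\zeta\kappa\ge\zeta^{2b+1}s_k/n\ge e^{-9b^7}s_k .\qquad\square$$

### 4.2 Translating trajectories

When (9) holds, a small translation of a trajectory hardly changes its probability. We use this to show that neither $X_t$ nor $S_G(X_t)$ can be too concentrated. The translation is introduced along a spanning tree of updates, an idea related to Smith's coupling on the simplex [15].

**Lemma 4.2** *There is an event $\mathcal E$ of probability at least $1-1/b$ such that, for $t_1\le t\le t_2$, every table $x$, every halving $G$ and every integer $z$,*

$$\operatorname{Prob}[\mathcal E,\ X_t=x]\le e^{nb^8}\pi(x), \tag{11}$$

$$\operatorname{Prob}[\mathcal E,\ S_G(X_t)=z]\le\frac{e^{11b^7}}{R+1}. \tag{12}$$

**Proof.** Call a schedule *spanning* if for each $j\ge2$ there is a step $u_j\in(t_0,t_1]$ which pairs $j$ with a column $k(j)<j$. This fails with probability at most $\sum_{j\ge2}e^{-(j-1)t_0/K}\le2b^{-10}$. Let $\mathcal E$ be the event that the schedule is spanning and (9) holds. By Lemma 4.1 it has probability at least $1-1/b$.

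It suffices to prove (11) and (12) conditionally on a fixed spanning schedule. Write $\operatorname{Prob}'$ for the conditional probability, and fix the choices of $u_j$ and $k(j)$. Let $B_j$ be the matrix with $+1$ in positions $(1,j)$ and $(2,k(j))$, with $-1$ in positions $(2,j)$ and $(1,k(j))$, and with zeros elsewhere. The matrices $B_2,\ldots,B_n$ are linearly independent.

Put $\gamma=e^{-10b^7}$. Let $V$ be the set of integer vectors $(v_2,\ldots,v_n)$ with $0\le v_j\le\gamma s_j$ for all $j$. For $v\in V$ and a trajectory $x_0,\ldots,x_{t_2}$ satisfying (9), define

$$x^v_u=x_u+\sum_{j:\,u_j\le u}v_jB_j .$$

Nothing is changed up to time $t_0$. After that time, column $k$ is affected only by terms with $j\ge k$. So (9) gives

$$|x_u^v(i,k)-x_u(i,k)|\le n\gamma s_k\le\theta\,(x_u(i,k)+1),\qquad\text{where }\theta=\frac1{4t_2}.$$

In particular the integer $x_u^v(i,k)$ exceeds $-1$, so $x_u^v$ is a table. Moreover $x^v_{u-1}$ and $x^v_u$ agree outside $e_u$. Hence $x^v$ is a possible trajectory with the same schedule and initial state.

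Let $c$ and $c^v$ be the values of (2) at corresponding steps of the two trajectories. The last display implies that $c^v+1\le(1+\theta)(c+1)$, and so $c^v\le(1+2\theta)c$. The probability of $x^v$ is therefore at least $(1+2\theta)^{-t_2}\ge\frac12$ times that of $x$. For fixed $v$ the map $x\mapsto x^v$ is injective. Thus, for any set $A$ of tables and $t_1\le t\le t_2$,

$$\operatorname{Prob}'[\mathcal E,\ X_t\in A]\le2\operatorname{Prob}'\Big[X_t\in A+\sum_jv_jB_j\Big]. \tag{13}$$

Take $A=\{x\}$ and sum (13) over $v\in V$. The events on the right are disjoint, so the left-hand side of (13) is at most $2/|V|$. Now

$$|V|\ge\prod_{j\ge2}\gamma s_j\ge(\gamma/2)^{n-1}\prod_{j\ge2}(s_j+1)\ge(\gamma/2)^{n-1}|\Sigma_{r,s}|,$$

which gives (11).

For (12), take $A=\{x:S_G(x)=z\}$ and sum only over the vectors $(v_2,0,\ldots,0)$. Since $k(2)=1$ and $G$ separates columns 1 and 2, adding $B_2$ changes $S_G$ by one. So the events are again disjoint, and we obtain the bound $2/(\gamma s_2)$. By (7), this is at most $e^{11b^7}/(R+1)$. □

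### 4.3 The total over a halving

Fix a halving $G$. Let $p(z)=\pi(S_G=z)$ and $p^*=\max_zp(z)$. We need a lower bound of Gaussian type for $p$. The proof uses the standard representation of a uniform table by conditioned geometric variables (see, for example, [1]).

**Lemma 4.3** *The distribution $p$ is log-concave. There is a real number $\mu$ such that, whenever $0<\lambda\le1/32$ and $z$ is an integer with $|z-\mu|\le\lambda R$,*

$$p(z)\ge(\lambda/n)^4e^{-512n\lambda^2}p^* .$$

**Proof.** Let $Z_1,\ldots,Z_n$ be independent, with $\operatorname{Prob}[Z_j=i]$ proportional to $q^i$ for $0\le i\le s_j$. Since $0<R\le N/2$, we can choose $q\in(0,1]$ so that the means $\mu_j=\mathbf EZ_j$ sum to $R$. Conditioned on $\sum_jZ_j=R$, these variables form the first row of a uniform table. Writing $Z_G=\sum_{j\in G}Z_j$, we have

$$p(z)\ \propto\ \operatorname{Prob}[Z_G=z]\,\operatorname{Prob}[Z_{\bar G}=R-z]. \tag{14}$$

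Both factors are log-concave, and hence so is $p$.

Let $\mu=\mathbf EZ_G$. We have $\mu_1\ge\cdots\ge\mu_n$ and $\mu_1\le s_1/2\le R/2$. Therefore

$$\mu\ge\mu_2+\mu_4+\cdots\ge\tfrac12(R-\mu_1)\ge R/4 .$$

Similarly $R-\mu\ge R/4$. In particular $0\le z\le R$ for the integers $z$ under consideration.

Let $\chi_j$ be the indicator of $\{Z_j>\mu_j\}$ minus its mean. The distribution of $Z_j$ is nonincreasing, so it is a mixture of uniform distributions on sets $\{0,\ldots,l\}$. Such a uniform variable has mean $l/2$, and its expected distance from any fixed number is at least $l/4$. Hence

$$\mathbf E[Z_j\chi_j]=\tfrac12\mathbf E|Z_j-\mu_j|\ge\mu_j/4 .$$

Let $Q_+$ and $Q_-$ be the probability measures with densities $\prod_{j\in G}(1\pm32\lambda\chi_j)$. Under $Q_+$ the mean of $Z_G$ is at least $\mu+8\lambda\mu\ge z+\lambda R$. Under $Q_-$ it is at most $z-\lambda R$. Since $|Z_G-z|\le nR$ by (7), we obtain

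$$Q_+[Z_G\ge z]\ge\lambda/n,\qquad Q_-[Z_G\le z]\ge\lambda/n .$$

Each density has second moment at most $(1+256\lambda^2)^n$, because $\mathbf E\chi_j^2\le\frac14$. By the Cauchy–Schwarz inequality, $\operatorname{Prob}[Z_G\ge z]$ and $\operatorname{Prob}[Z_G\le z]$ are both at least

$$\alpha=(\lambda/n)^2e^{-256n\lambda^2}.$$

By Lemma 2.1(i), the first factor in (14) is at least $\alpha$ times its maximum. The same argument applies to the second factor, so $p(z)\ge\alpha^2p^*$. □

For $t_1\le t\le t_2$ define

$$\rho_t=n\,e^{-2(t-t_1)/K},$$

and note that $\frac12\le\rho_t\le n$. Path coupling reduces the displacement of $S_G$ at rate $1/K$, and the exponent in Lemma 4.3 is quadratic in that displacement. This gives the rate $2/K$ in the next lemma.

**Lemma 4.4** *Let $t_1\le t\le t_2$. If $A\subseteq\mathbb Z$ satisfies $\pi(S_G\in A)\le\exp(-b^8\rho_t)$, then $\operatorname{Prob}[S_G(X_t)\in A]\le6/b$.*

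**Proof.** Put $\lambda=\frac1{32}\sqrt{\rho_t/n}$ and $D=bRe^{-t/K}$. By (8) and the choice of $t_1$,

$$\lambda R\ge2,\qquad D\le32\,b^{-19}\lambda R. \tag{15}$$

Define the intervals

$$U=\{z:p(z)\ge e^{-b^2}p^*\}\ \subseteq\ U'=\{z:p(z)\ge e^{-b^2-\rho_t}p^*\}.$$

Lemma 4.3 shows that $U'$ contains every integer within $\lambda R$ of $\mu$. The same lemma, with $1/(32\sqrt n)$ in place of $\lambda$, shows that $\lfloor\mu\rfloor\in U$.

We have $|S_G(X)-S_G(Y)|\le\frac12\phi(X,Y)\le R$ for all tables $X,Y$. So the coupling of Section 3 provides a uniform table $Y$ with $\mathbf E|S_G(X_t)-S_G(Y)|\le Re^{-t/K}$. By Markov's inequality and Lemma 2.1(ii), the conditions

$$|S_G(X_t)-S_G(Y)|\le D,\qquad S_G(Y)\in U \tag{16}$$

both hold with probability at least $1-2/b$. There are now two cases.

Suppose first that $Dp^*\le1/b$. At most $2D$ points of $U$ are within distance $D$ of $\mathbb Z\setminus U$. The probability that $S_G(Y)$ is one of them is at most $2/b$. If it is not, and (16) holds, then $S_G(X_t)\in U$.

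Suppose instead that $Dp^*>1/b$. Then $U$ has diameter at most $6b^3D$, by Lemma 2.1(ii). So (16) and (15) imply that

$$|S_G(X_t)-\mu|\le D+6b^3D+1\le\lambda R .$$

In both cases, then, $S_G(X_t)\in U'$ with probability at least $1-4/b$. Since $p^*\ge1/(R+1)$, the hypothesis on $A$ gives

$$|A\cap U'|\le(R+1)\exp(b^2+\rho_t-b^8\rho_t).$$

Using (12) and $\rho_t\ge\frac12$, we conclude that

$$\operatorname{Prob}[S_G(X_t)\in A]\le\frac4b+\frac1b+\exp\big(11b^7+b^2-\tfrac12(b^8-1)\big)\le\frac6b .\qquad\square$$

### 4.4 Proof of Theorem 4.1

*The upper bound.* An event of small probability can carry a large amount of entropy when $N$ is large. We therefore discard probability wherever the density exceeds a falling threshold, and use Lemma 3.1 to bound the amount discarded.

Let $\beta=1-2/K$, so that $\beta\ge\frac13$. For $t_1\le t\le t_2$ let

$$M_t=b^9\beta^{\,t-t_2}\ \ge\ b^9e^{2(t_2-t)/K}\ \ge\ b^9\rho_t .$$

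Define

$$h_{t_1}(x)=\frac{\operatorname{Prob}[\mathcal E,\ X_{t_1}=x]}{\pi(x)},\qquad h_{t+1}=Ph_t\cdot\mathbf 1\{Ph_t\le e^{M_{t+1}}\}.$$

By (11), we have $h_{t_1}\le\exp(M_{t_1}/b)$. Thus $h_t\le e^{M_t}$ for all $t$. Since $P$ is symmetric, induction also gives

$$\pi(x)h_t(x)\le\operatorname{Prob}[X_t=x]\qquad\text{for all }x. \tag{17}$$

Fix a halving $G$, and let $A$ be the set of values of $S_G$ at which $h_t^G>\exp(b^8\rho_t)$. Markov's inequality gives $\pi(S_G\in A)\le\exp(-b^8\rho_t)$. By (17) and Lemma 4.4,

$$H(h_t^G)\le b^8\rho_t+M_t\operatorname{Prob}[S_G(X_t)\in A]\le7M_t/b .$$

Let $a_{t+1}=\mathbf E_\pi h_t-\mathbf E_\pi h_{t+1}$ be the probability discarded at step $t+1$. It is removed from states where $\log Ph_t>M_{t+1}$. Hence Lemma 3.1 gives

$$H(h_{t+1})+a_{t+1}M_{t+1}\le H(Ph_t)\le\beta H(h_t)+\frac{14M_t}{Kb}.$$

Dividing by $M_{t+1}=\beta M_t$, we find that

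$$a_{t+1}\le\frac{H(h_t)}{M_t}-\frac{H(h_{t+1})}{M_{t+1}}+\frac{42}{Kb}.$$

Sum this over $t_1\le t<t_2$. We have $H(h_{t_1})\le M_{t_1}/b$, $H(h_{t_2})\ge-1$ and $\mathbf E_\pi h_{t_1}\ge1-1/b$. Therefore

$$1-\mathbf E_\pi h_{t_2}\le\frac3b+\frac{42(t_2-t_1)}{Kb}\le\frac{17+21\log n}b\le\frac\varepsilon2 .$$

By (17), the law of $X_{t_2}$ is a mixture which gives weight at least $1-\varepsilon/2$ to a distribution $\nu$ with $\nu\le2e^{b^9}\pi$. Apply (4) with $M=2b^9$. After a further $\lceil11K\log b\rceil$ steps, this component is within $1/b\le\varepsilon/2$ of $\pi$. Hence

$$\tau(\varepsilon)\le t_2+\lceil11K\log b\rceil\le K\big(\tfrac12\log n+31\log b\big)+4,$$

which proves (5).

*The lower bound.* We use the second moment method, as in Wilson [16]. Let $d=n-1$, $r=(d,d)$ and $s=(d,1,\ldots,1)$. A table is determined by the bits $X(1,2),\ldots,X(1,n)$, and all $2^d$ choices occur. Updating the pair $\{1,j\}$ replaces $X(1,j)$ by a fair bit. Every other update preserves the sum of the bits.

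Let $W_t=\sum_{j\ge2}X_t(1,j)-d/2$. Then

$$\mathbf E[W_{t+1}\mid X_t]=\Big(1-\frac1K\Big)W_t,\qquad \mathbf E[W_{t+1}^2\mid X_t]=\Big(1-\frac2K\Big)W_t^2+\frac d{2K}.$$

Start with all bits equal to one. Then $W_t$ has mean $w_t=\frac d2(1-1/K)^t$. Its variance is at most $d/4$, since $0\le1-2/K\le(1-1/K)^2$. Under $\pi$ the same statistic has mean zero and variance $d/4$. Applying Chebyshev's inequality to both distributions at the threshold $w_t/2$ shows that their total variation distance is at least

$$1-\frac{2d}{w_t^2}\ge1-\frac8d\,e^{2t/(K-1)} .$$

This proves (6). □

The leading terms of (5) and (6) do not depend on $\varepsilon$. So the margins in (6) exhibit a cutoff at time $\frac14n^2\log n$.

## 5 An extension to three-rowed tables

Now let $m=3$. Dyer and Greenhill [9, Section 5] discuss three chains, each of which resamples a randomly chosen part of the table uniformly. The *row chain* resamples two rows, the *column chain* resamples three columns, and the *$2\times2$ chain* resamples a $2\times2$ submatrix. (The last is described there as reducible, but the two permutation matrices offered as an example are joined by two moves.)

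Let $\psi(X,Y)=\sum_{i,j}|X(i,j)-Y(i,j)|$. Suppose that one unit is moved between two column sums of a two-rowed table. An example in [9] shows that the two uniform distributions cannot always be coupled with $\mathbf E\psi\le2$. For three rows, however, any constant less than 4 is enough.

**Lemma 5.1** *Let $u_1,\ldots,u_n$ be nonnegative integers. Let $X$ and $Y$ be uniform two-rowed tables with the same row sums, and with column sums $(u_1+1,u_2,u_3,\ldots,u_n)$ and $(u_1,u_2+1,u_3,\ldots,u_n)$ respectively. Then $X$ and $Y$ can be coupled so that $\mathbf E\,\psi(X,Y)\le7/2$.*

**Proof.** Let $\sigma=X(1,1)+X(1,2)$ and $\sigma'=Y(1,1)+Y(1,2)$. We first show that their quantile coupling satisfies

$$|\sigma-\sigma'|\le1,\qquad\mathbf E|\sigma-\sigma'|\le\tfrac12. \tag{18}$$

If $u_1=u_2$ then the two laws agree. So by symmetry we may assume that $u_1<u_2$. Put $c=u_1+u_2+1$. For $0\le z\le c$ let

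$$a(z)=1+\min\{z,c-z,u_1+1\},\qquad a'(z)=1+\min\{z,c-z,u_1\},$$

and let both functions vanish elsewhere. The laws of $\sigma$ and $\sigma'$ are $aW/Z$ and $a'W/Z'$. Here $W(z)$ counts the ways of completing the other columns, and $Z,Z'$ are normalising constants. The sequence $W$ is log-concave, being a reflected convolution of indicators of intervals.

The ratio $a(z+1)/a'(z)$ is nonincreasing for $0\le z\le c$. With the log-concavity of $W$, this shows that $\sigma-1$ is below $\sigma'$ in the likelihood ratio order, and so in the stochastic order. Exchanging the rows replaces $z$ by $c-z$, and shows that $\sigma+1$ is above $\sigma'$. This proves the first part of (18).

The difference $a-a'$ is the indicator of $J=\{u_1+1,\ldots,u_2\}$, and $a'$ is constant on $J$. For each integer $t$,

$$ZZ'\big(\operatorname{Prob}[\sigma>t]-\operatorname{Prob}[\sigma'>t]\big)=\sum_{y\le t<z}W(y)W(z)\big(a'(y)a(z)-a(y)a'(z)\big).$$

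For $0\le y<z\le c$, the last factor equals $y+1$ if $y\le u_1$ and $z\in J$. It equals $-(c-z+1)$ if $y\in J$ and $z>u_2$, and it is zero otherwise. Taking absolute values and summing over $t$ gives $ZZ'\,\mathbf E|\sigma-\sigma'|\le T_++T_-$, where

$$T_+=\sum_{y=0}^{u_1}\ \sum_{z\in J}(y+1)(z-y)W(y)W(z),$$

and $T_-$ is the same expression with $W(\cdot)$ replaced by $W(c-\cdot)$.

By log-concavity,

$$(z-y)W(y)W(z)\le\sum_{i=0}^{z-y-1}W(y+i)W(z-i).$$

Substitute this in $T_+$, and collect the terms with $(y+i,z-i)=(k,l)$. These occur only when $k+l<c$. Each is determined by $y$, and $0\le y\le v$, where $v=\min\{k,l-1,u_1\}$. Also $a'(k)\ge v+1$ and $a(l)\ge v+2$, since $k+l<c$. So the coefficient of $W(k)W(l)$ is at most

$$\tfrac12(v+1)(v+2)\le\tfrac12a'(k)a(l).$$

Thus $T_+\le\frac12\sum_{k+l<c}a'(k)a(l)W(k)W(l)$. By reflection, $T_-$ satisfies the same bound with the sum taken over $k+l>c$. Hence $T_++T_-\le\frac12ZZ'$, which completes the proof of (18).

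Now condition on $\sigma$ and $\sigma'$. Write $\Delta=\sigma-\sigma'$ and $x=X(1,1)-Y(1,1)$. The first two columns contribute

$$|x|+|x-1|+|x-\Delta|+|x-\Delta-1| \tag{19}$$

to $\psi(X,Y)$. The entries $X(1,1)$ and $Y(1,1)$ must be uniform on

$$[\max\{0,\sigma-u_2\},\ \min\{\sigma,u_1+1\}]\quad\text{and}\quad[\max\{0,\sigma'-u_2-1\},\ \min\{\sigma',u_1\}]$$

respectively. The remaining columns are to be chosen independently of these entries.

If $\Delta=0$, then (U) gives a coupling with $x\in\{0,1\}$. The remaining columns can be made equal, so $\psi(X,Y)=2$.

If $\Delta=1$, then the intervals for $X(1,1)$ and $Y(1,1)+1$ have the same upper end, and their lower ends differ by at most one. By (U) and a comparison of means, we can arrange that $x\in\{0,1,2\}$ and that $x=1$ with probability at least $\frac12$. The mean of (19) is then at most 3.

In this case the remaining subtables have the same column sums, and their first-row totals differ by one. They can be coupled to contribute 2. To see this, start two copies of the two-rowed chain from subtables whose first rows differ by one in a single column. By (1) and (U) this relation can be preserved at every step, and we take a limit point of the joint distributions. (With one remaining column there is nothing to do.) So the conditional mean of $\psi$ is at most 5. The case $\Delta=-1$ follows by exchanging the rows.

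By (18), we conclude that $\mathbf E\,\psi(X,Y)\le2+3\operatorname{Prob}[\Delta\ne0]\le7/2$. □

**Theorem 5.1** *Let $m=3$ and $n\ge3$. For all positive margins with sum $N$, the following hold.*

(i) *The row chain has relaxation time at most $12$, and mixing time $\tau(\varepsilon)\le\lceil12\log(N\varepsilon^{-1})\rceil$.*

(ii) *The $2\times2$ chain and the column chain have relaxation time at most $6n(n-1)$.*

*For each $n\ge3$ there are margins for which the $2\times2$ chain has relaxation time at least $n(n-1)$.*

**Proof.** Let $E_i$ denote conditional expectation under $\pi$ given row $i$. The row chain has transition matrix $Q=\frac13(E_1+E_2+E_3)$. Say that a function has *type $L$* if it equals $f_1+f_2+f_3$, where $f_i$ depends only on row $i$ and is $L$-Lipschitz in the $\ell_1$ distance. For such a function,

$$Q(f_1+f_2+f_3)=\sum_{i=1}^3\frac13\Big(f_i+E_i\sum_{l\ne i}f_l\Big).$$

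The $i$th term depends only on row $i$. Moving one unit within that row moves one unit between two column sums of the other two rows. By Lemma 5.1, the $i$th term changes by at most

$$\tfrac13\big(2L+\tfrac72L\big)=\tfrac{11}{12}\cdot2L .$$

Any two possible values of row $i$ are joined by an $\ell_1$ geodesic of such moves. Hence $Q$ takes functions of type $L$ to functions of type $\frac{11}{12}L$.

If $0\le f\le1$, then $Qf$ has type $\frac16$. Since $\psi\le2N$, any two values of $Q^tf$ differ by at most

$$\tfrac13N\big(\tfrac{11}{12}\big)^{t-1}\le N\big(\tfrac{11}{12}\big)^t .$$

This gives the bound on the mixing time. It also shows that every nontrivial eigenvalue of $Q$ is at most $\frac{11}{12}$, which proves (i).

For (ii) we use the comparison which Fu, Qin and Wang [10] make for 0-1 tables. Let $P^{(i)}_{jk}$ resample columns $j$ and $k$ of the two rows other than $i$. For each fixed value of row $i$, the two-rowed chain has spectral gap at least $1/K$. So, as quadratic forms,

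$$\frac1{3K}\sum_{i=1}^3\sum_{j<k}\big(I-P_{jk}^{(i)}\big)\ \ge\ \frac1{3K}\sum_{i=1}^3(I-E_i)=\frac1K(I-Q).$$

The $2\times2$ chain therefore has relaxation time at most $12K=6n(n-1)$.

Resampling three columns has a Dirichlet form at least as large as that of resampling any $2\times2$ submatrix within them. A uniform $2\times2$ submatrix of a uniform triple of columns is uniform among all $2\times2$ submatrices. Averaging gives the same bound for the column chain.

Finally, let $d=n-1$, $r=(d,d,d)$ and $s=(2d,1,\ldots,1)$. Every placement of the units in the last $d$ columns gives a table. Let $W$ be the number of these units in the first row. In one step of the $2\times2$ chain its expected change is

$$\frac1{3K}\Big(-W+\frac{d-W}2\Big)=-\frac1{2K}\Big(W-\frac d3\Big).$$

So $1-1/(2K)$ is an eigenvalue, and the relaxation time is at least $2K=n(n-1)$. □

Theorem 5.1 determines the order of the worst-case relaxation time of the $2\times2$ chain for three rows, but not that of its mixing time. We have not proved an analogue of the entropy inequality (3) in this case.
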